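# Low Degree Directed Steiner Forest: Sublinear Approximation and Polynomial Hardness**Abstract.** In the LOW DEGREE DIRECTED STEINER FOREST problem (LDSF), given pairs of vertices of an $n$-vertex digraph must be connected while exceeding given degree bounds by the smallest possible factor. Lau, Naor, Salavatipour and Singh showed that a factor of $2^{\log^{1-\epsilon}n}$ is out of reach unless NP has quasi-polynomial algorithms. A factor of $O(n)$ is trivial. We show that the truth is polynomially far from both. We give a randomized $O(n^{2/3}\log^3 n)$-approximation algorithm, and an $O(\sqrt n\log n)$-approximation algorithm when only outdegrees are bounded. We also prove that approximating LDSF within $n^{1/33-\epsilon}$ is NP-hard, even in acyclic digraphs.

Claude

*Autonomous unpublished manuscript*

The reduction starts from EXACT COVER and uses no PCP theorem. It gives the same NP-hardness factor for the degree violation in vertex-connectivity SURVIVABLE NETWORK DESIGN with unrestricted requirements, and for the minimum cost versions of both problems.

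## 1. Introduction

Many network design problems remain tractable when degree constraints are added. Lau, Naor, Salavatipour and Singh [18] obtained constant factor bicriteria approximations for undirected edge-connectivity requirements and for directed crossing supermodular requirements. They also identified two problems for which this fails even without costs. One is vertex-connectivity SURVIVABLE NETWORK DESIGN (VC-SNDP) with degree bounds. The other appears in a brief closing statement of their hardness section [18, Theorem 4.3], and is our subject.

An instance of LDSF consists of a simple digraph $G=(V,E)$ on $n$ vertices, degree bounds $B_v\ge1$, and a set of demand pairs $(s,t)$ with $s\ne t$. The degree of a vertex is its indegree plus its outdegree. The goal is to find the smallest $\alpha\ge1$, together with a subgraph that contains an $s$–$t$ path for every pair and has degree at most $\alpha B_v$ at every $v$.

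We ask how well LDSF can be approximated. Is anything better than keeping every arc? If so, can the ratio be brought down to $n^{o(1)}$, the order of the known lower bound? We answer yes to the first question, and no to the second unless P = NP.

### 1.1. Previous Work

The minimum cost DIRECTED STEINER FOREST problem (DSF) with $k$ pairs has an $O(k^{1/2+\epsilon})$-approximation [6]. In terms of $n$, Feldman, Kortsarz and Nutov [11] obtained ratio $O(n^{4/5+\epsilon})$, which Berman et al. [5] improved to $O(n^{2/3+\epsilon})$. These algorithms send many pairs through a common vertex and do not control its degree.

With degree bounds, Guo et al. [12] gave a polylogarithmic bicriteria approximation in quasi-polynomial time for a single source. Chlamtáč and Dinitz [7] gave sublinear ratios for lowest degree spanners of constant stretch. We know of no earlier $o(n)$-approximation for LDSF.

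Hardness of $2^{\log^{1-\epsilon}n}$, assuming $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$, was proved for DSF by Dodis and Khanna [10], for VC-SNDP by Kortsarz, Krauthgamer and Lee [16], and for both degree versions in [18]. Later work gives factors polynomial in the number of demands or in the connectivity; see Manurangsi [20] and the references there. These reductions start from Label Cover. Factors polynomial in $n$ would follow from the Projection Games Conjecture [21]. We know of no earlier proof of such factors from $\mathrm P\ne\mathrm{NP}$.

| Problem | Earlier hardness (quasi-NP) | Hardness here (NP) | Algorithm here |
|---|---|---|---|
| LDSF | $2^{\log^{1-\epsilon}n}$ [18] | $n^{1/33-\epsilon}$ | $O(n^{2/3}\log^3n)$ |
| Degree bounded VC-SNDP | $2^{\log^{1-\epsilon}n}$ [18] | $n^{1/33-\epsilon}$ | – |
| Minimum cost DSF | $2^{\log^{1-\epsilon}n}$ [10] | $n^{1/33-\epsilon}$ | – |
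| Minimum cost VC-SNDP | $2^{\log^{1-\epsilon}n}$ [16] | $n^{1/33-\epsilon}$ | – |

TABLE 1.1. *Approximability in terms of the number of vertices.*

### 1.2. Our Results

**THEOREM 1.1.** *LDSF has a randomized polynomial time $O(n^{2/3}\log^3 n)$-approximation algorithm. If the bounds apply only to outdegrees, the ratio improves to $O(\sqrt n\log n)$.*

Both guarantees hold with high probability, and are relative to the natural linear program. The next theorem shows that a polynomial ratio is unavoidable.

**THEOREM 1.2.** *For every $\epsilon>0$, it is NP-hard to approximate LDSF within $n^{1/33-\epsilon}$, even in acyclic digraphs. The same holds if the bounds apply only to outdegrees. If $B_v=3$ for all $v$, the problem is NP-hard to approximate within $n^{1/48-\epsilon}$.*

As in [18], an $(\infty,\alpha B_v)$-approximation ignores costs and, on a feasible instance, returns a solution with degrees at most $\alpha B_v$. The following strengthens [18, Theorem 1.3].

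**THEOREM 1.3.** *For every $\epsilon>0$, degree bounded VC-SNDP in undirected graphs has no polynomial time $(\infty,n^{1/33-\epsilon}B_v)$-approximation algorithm unless $\mathrm P=\mathrm{NP}$. The requirements in the hard instances are as large as $\Theta(n)$.*

Our analysis bounds an average degree, so it applies to costs as well.

**THEOREM 1.4.** *For every $\epsilon>0$, minimum cost DSF and minimum cost VC-SNDP with unrestricted requirements are NP-hard to approximate within $n^{1/33-\epsilon}$, even with costs in $\{0,1\}$ and no degree bounds.*

### 1.3. Techniques and Overview

The algorithm begins like those of Dinitz and Krauthgamer [9] and Berman et al. [5]. It samples arcs according to a linear program and connects the remaining pairs through hubs. Hubs are chosen greedily by density, as in [6, 11], under exponential vertex weights, as in [2].

The difficulty is that a tree grown from a hub may branch heavily at an overloaded vertex. We show that a single sample has the following property for all weight functions at once. Every unconnected pair has many hubs whose trees, at heavy vertices, branch only along sampled arcs.

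In the reduction, a path guesses a solution of EXACT COVER one set at a time and maintains two short fingerprints of its partial sum. It must repeatedly leave vertices of bounded outdegree along arcs labeled by these fingerprints. A Johnson-type list recovery bound (see [13]) shows that few partial sums are accepted at many such vertices. With two nearly independent tests at each step, some demand pair is confined to these few sums, and it then fails a final test. Barto and Kozik [3] also proved hardness for list assignments without the PCP theorem, for constant list sizes.

A path in a digraph remembers only its current vertex. That vertex must therefore carry the fingerprints without revealing them, and must not let the path switch to another demand's tests. We hide the fingerprints with additive masks. We prevent switching with Behrend's convexity argument [4]; related devices force canonical paths in [8, 14]. A standard small-bias set obtained from Weil's bound (compare [1]) makes consecutive tests nearly independent. Theorem 1.3 then follows by adapting a construction of Lando and Nutov [17].

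## 2. Approximating Low Degree Directed Steiner Forest

Let $\delta^{out}(S)$ be the set of arcs leaving $S$, and $\delta(v)$ the set of arcs incident with $v$. An infinite bound may be replaced by $2n$. We use the relaxation

$$
\begin{aligned}
\text{(LP)}\qquad x(\delta^{out}(S))&\ge1 &&\text{for every pair }(s,t)\text{ and every }S\text{ with }s\in S,\ t\notin S,\\
x(\delta(v))&\le B_v&&\text{for all }v\in V,\\
0\le x_e&\le1&&\text{for all }e\in E.
\end{aligned}
$$

**THEOREM 2.1.** *If (LP) is feasible, then in polynomial time and with probability $1-O(1/n)$ one can find a subgraph that connects all pairs and has degree $O(n^{2/3}\log^3n)\,B_v$ at every $v$.*

The first part of Theorem 1.1 follows by multiplying all bounds by the least $\alpha\ge1$ that makes (LP) feasible. Set

$$d=\lceil n^{2/3}\rceil,\quad K=\lceil n/d\rceil,\quad L=\lfloor\log_2n\rfloor+4,\quad M=dL+2,\quad \rho=4M\ln(3n).$$

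The algorithm keeps a sample $E_0$ and a set $F$ of further arcs. Define

$$y_v=\Big(1+\frac1{dB_v}\Big)^{\deg_F(v)},\qquad Y=\sum_v y_v.$$

The *weight* $w_v$ is the least power of two that is at least $y_v/B_v+Y/n$. Thus $w_v\ge Y/n$ and $w(V)\le4Y$. A *scale* is a power of two in $[Y/n,8Y]$, and there are at most $L$ scales. The *length* of a path is the total weight of its vertices. An arc $uv$ has *cost* $0$ if it belongs to $E_0$, and $w_u+w_v$ otherwise.

For a scale $\lambda$, let $G^{out}_\lambda$ consist of $E_0$ and all arcs whose tail has weight at most $\lambda$. Let $G^{in}_\lambda$ consist of $E_0$ and all arcs whose head has weight at most $\lambda$.

Given a vertex $z$ and scales $\lambda,\omega$, take a shortest path arborescence from $z$ in $G_\lambda^{out}$, restricted to the vertices at distance at most $\omega$. List its vertices in preorder and cut the list into $K$ possibly empty *blocks* of at most $d$ consecutive vertices. An *out-branch* is the union of the tree paths from $z$ to the vertices of one block. *In-branches* are defined symmetrically, using paths to $z$ in $G^{in}_\lambda$.

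A *junction* is the union of an in-branch and an out-branch with the same $(z,\lambda,\omega)$. It *serves* $(s,t)$ if its two blocks contain $s$ and $t$, respectively. There are at most $nL^2K^2$ junctions.

> 1. Solve (LP). Put each arc $e$ into $E_0$ independently with probability $\min\{1,\rho x_e\}$. Mark the pairs connected in $E_0$ as served. Set $F\leftarrow\emptyset$.
> 2. While some pair is unserved do
>    - (a) Compute the weights and all junctions.
>    - (b) Choose a junction of least cost per newly served pair. If no junction serves a new pair, report failure.
>    - (c) Add its arcs outside $E_0$ to $F$, and mark its pairs as served.
> 3. Return $(V,E_0\cup F)$.

FIG. 2.1. *Low Degree Directed Steiner Forest Algorithm*

The analysis rests on the following lemma.

**LEMMA 2.2.** *With probability at least $1-1/n$ over $E_0$, the following holds in every iteration. If $k$ pairs are unserved, then some junction serves $j\ge1$ of them and costs at most $112L^2K^2Y\cdot j/k$.*

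We first deduce the theorem.

*Proof of Theorem 2.1.* By the Chernoff bound, with probability $1-O(1/n)$ every $v$ has degree $O(\rho B_v)$ in $E_0$.

In preorder, an ancestor of a vertex of a block either lies in the block or is an ancestor of the block's first vertex. A branch therefore consists of one tree path, its *trunk*, and the arcs joining the vertices of the block to their parents. Hence a junction has maximum degree at most $2(d+2)\le6d$.

Suppose an iteration increases $\deg_F(v)$ by $\Delta_v\le6d$. Then $y_v$ increases by at most $e^6y_v\Delta_v/(dB_v)$. So $Y$ increases by at most $e^6/d$ times the cost of the junction. By Lemma 2.2, $\ln Y$ increases by $O(L^2K^2/d)\cdot j/k$.

There are at most $n^2$ pairs, so the ratios $j/k$ sum to $O(\log n)$. Initially $Y=n$. Since $y_v\ge2^{\deg_F(v)/(dB_v)}$, at the end we have

$$\deg_F(v)\le dB_v\log_2Y=O\big((d+L^2K^2)\log n\big)B_v=O(n^{2/3}\log^3n)\,B_v.\qquad\square$$

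To prove Lemma 2.2 we isolate a property of $E_0$ that does not involve weights. Fix a pair $(s,t)$ and a set $U\supseteq\{s,t\}$. A *segment* is a path with at least one arc, both ends in $U$, and no interior vertex in $U$. It is *in-good* if its last arc is in $E_0$, and *out-good* if its first arc is in $E_0$.

A *core* of $U$ is a set $U'$ with $\{s,t\}\subseteq U'\subseteq U$ such that, using only segments with both ends in $U'$:

- every vertex of $U'$ is reachable from $s$ along in-good segments;
- every vertex of $U'$ reaches $t$ along out-good segments.

**LEMMA 2.3.** *With probability at least $1-1/n$, for every pair $(s,t)$, every $U\supseteq\{s,t\}$ with $|U|\le M$ has a core.*

*Proof.* Before sampling, fix for each pair a unit flow with capacities $x$ and a decomposition of it into simple $s$–$t$ paths.

Start with $U'=U$. An *in-step* removes from $U'$ the nonempty set of all vertices that violate the first condition. An *out-step* does the same for the second condition. Perform such steps until $U'$ is a core or one of $s,t$ is removed.

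Suppose the latter happens. For each flow path $P$, consider the first step that removes a vertex of $P$, and let $C$ be the set removed.

If this is an in-step, let $u$ be the first vertex of $P$ in $C$. Then $u\ne s$. The preceding vertex of $P$ in $U$ belongs to $U'\setminus C$, so it is reachable from $s$ along in-good segments. Since $u$ is not, the arc of $P$ entering $u$ is outside $E_0$. If it is an out-step, then symmetrically the arc of $P$ leaving its last vertex in $C$ is outside $E_0$.

Let $A$ be the set of these arcs. It meets every flow path, so $x(A)\ge1$, and it is disjoint from $E_0$.

The set $A$ is determined by the pair, by $U$, and by a tag for each vertex of $U$. The tag gives the number and kind of the step that removed the vertex, if any. There are at most $2n+1$ tags, so the number of possible sets $A$ is at most

$$n^2\big(n(2n+1)+1\big)^M\le(3n)^{2M+2}.$$

A fixed set with $x(A)\ge1$ misses $E_0$ with probability at most $e^{-\rho}=(3n)^{-4M}$. The union bound finishes the proof. $\square$

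**LEMMA 2.4.** *Assume the conclusion of Lemma 2.3, and let $(s,t)$ be a pair not connected in $E_0$. In every iteration there are scales $\lambda,\omega$ with $\omega\ge d\lambda$, and a set $Z$ with $w(Z)\ge\omega/2$, such that every $z\in Z$ has an $s$–$z$ path in $G^{in}_\lambda$ and a $z$–$t$ path in $G^{out}_\lambda$, each of length at most $\omega$.*

*Proof.* Let $U_1=\{s,t\}$. For $i=1,\dots,dL$, take a core of $U_i$ and segments witnessing its two conditions. Let $R_i$ be the set of vertices on these segments. Some segment has an interior vertex, since otherwise the in-good segments would connect $s$ to $t$ in $E_0$. Let $v_i$ be an interior vertex of largest weight $\lambda_i$, and put $U_{i+1}=U_i\cup\{v_i\}$. The vertices $v_i$ are distinct.

Let $z\in R_i$. If $z$ is in the core, follow in-good segments from $s$ to $z$. Otherwise $z$ is interior to a chosen segment; follow in-good segments to the start of that segment, and then continue along it to $z$. Every arc used either belongs to $E_0$ or enters an interior vertex. Hence there is an $s$–$z$ path in $G^{in}_{\lambda_i}$ within $R_i$. Symmetrically, there is a $z$–$t$ path in $G^{out}_{\lambda_i}$ within $R_i$.

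Some scale $\lambda$ equals $\lambda_i$ for at least $d$ indices $i$. Let $Z$ be the union of the corresponding sets $R_i$. Then $w(Z)\ge d\lambda$, and the corresponding paths have length at most $w(Z)$. Take $\omega$ to be the least power of two that is at least $w(Z)$. $\square$

*Proof of Lemma 2.2.* At least $k/L^2$ unserved pairs receive the same scales $(\lambda,\omega)$ in Lemma 2.4. Choose $z$ with probability $w_z/w(V)$, and choose the two blocks uniformly and independently. The expected number of newly served pairs is at least

$$\frac k{L^2}\cdot\frac{\omega}{8Y}\cdot\frac1{K^2}.$$

The trunk of the out-branch costs at most $2\omega$. The tree arc entering a vertex $v$ of the block costs at most $\lambda+w_v$. So the expected cost of the out-branch is at most

$$2\omega+d\lambda+w(V)/K\le2\omega+5d\lambda\le7\omega,$$

where we used $w(V)/K\le4Yd/n\le4d\lambda$. The same bound holds for the in-branch. The ratio of the expected cost to the expected number of newly served pairs is thus at most $112L^2K^2Y/k$. Some junction does at least as well. $\square$

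**Outdegree Bounds.** For the second part of Theorem 1.1, use $x(\delta^{out}(v))\le B_v$ in (LP). Sample $E_0$ as before, but with $M=\lceil\sqrt n\rceil$.

Consider a pair $(s,t)$ and a set $Z$ with $t\in Z$, $s\notin Z$ and $|Z|\le M$. The arcs by which the flow paths of the pair enter $Z$ have total $x$-value at least $1$. By the union bound, with probability $1-O(1/n)$ one of them is sampled for every such pair and set.

Now grow $Z$ from $\{t\}$ by adding the tails of these sampled arcs. Either $s$ reaches $t$ in $E_0$, or we find $M$ vertices that are reachable from $s$ in $G$ and reach $t$ in $E_0$. Greedily choose $O((n/M)\log n)$ hubs that meet all these sets. For each hub, add an in-arborescence on the vertices that can reach it. This connects all pairs, and each arborescence adds at most one to each outdegree. The final outdegrees are $O(\sqrt n\log n)B_v$ with high probability. This completes the proof of Theorem 1.1.

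## 3. Hardness Results

All our hardness results follow from one reduction. In EXACT COVER we are given $0/1$ vectors $A_1,\dots,A_\ell$ and must decide whether some of them sum to the all-ones vector $\mathbf 1$. This problem is NP-complete [15]. By adding zero vectors, we may assume that the dimension is at most $\ell$ and that $\ell$ is sufficiently large.

**THEOREM 3.1.** *Fix $\eta>0$. From an instance of EXACT COVER one can construct in polynomial time an integer $Q\ge\ell$, an acyclic digraph with at most $Q^{11+\eta}$ vertices and $Q^{16+\eta}$ arcs, and a set of demand pairs. Some vertices are designated as* selectors. *They have indegree one, are pairwise nonadjacent, and belong to no pair. No pair is joined by a single arc. Moreover:*

- *For a yes instance, all pairs can be connected while keeping one outgoing arc at each selector.*
- *For a no instance, in every subgraph that connects all pairs, the average outdegree of the selectors is at least $Q^{1/3-\eta}$.*

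*Proof of Theorem 1.2.* Give the selectors bound $2$, or outdegree bound $1$, and leave the other vertices unbounded. The optimum is $1$ for a yes instance and at least $Q^{1/3-\eta}/2$ for a no instance. For small $\eta$ this gives the first two claims.

For the last claim, replace every vertex other than a selector by a binary in-tree collecting its incoming arcs, followed by an arc to a binary out-tree distributing its outgoing arcs. Demands are attached to the tail of this middle arc. All vertices except the selectors now have degree at most $3$, and there are $O(Q^{16+\eta})$ vertices. $\square$

*Proof of Theorem 1.3.* We use the construction of [17], but keep the selectors out of its cliques. Let $X$ be the set of vertices other than selectors, and let $X'$ be a copy of $X$. Form an undirected graph with:

- cliques on $X$ and on $X'$, and an edge $vv'$ for each $v\in X$;
- an edge $uv'$ for each arc $uv$ with $u,v\in X$;
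- for each selector $g$, an edge $ug$ for its incoming arc $ug$, and an edge $gv'$ for each outgoing arc $gv$.

For each pair $(s,t)$, require $|X|+1$ internally disjoint paths between $s$ and $t'$. Only the selectors are bounded, with $B_g=2$. We may therefore assume that a solution contains all edges not incident with selectors. It then corresponds to a subgraph $H$ of the digraph.

The vertices $s$ and $t'$ are nonadjacent. They are joined by the $|X|$ internally disjoint paths $ss't'$, $stt'$, and $svv't'$ for $v\in X\setminus\{s,t\}$. A separator of size at most $|X|$ must consist of exactly one interior vertex from each of these paths. Deleting such a set leaves all selectors, a clique $A\subseteq X$ with $s\in A$ and $t\notin A$, and the clique $(X\setminus A)'$. Every such $A$ arises in this way.

The two cliques are disconnected exactly when $H$ has no arc, and no two-arc path through a selector, from $A$ to $X\setminus A$. By Menger's theorem, the requirement is met if and only if $H$ contains an $s$–$t$ path. The result now follows from Theorem 3.1. $\square$

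*Proof of Theorem 1.4.* Give cost $1$ to the arcs leaving selectors, or to the corresponding edges $gv'$, and cost $0$ to everything else. The optimum divided by the number of selectors is at most $1$ for a yes instance and at least $Q^{1/3-\eta}$ for a no instance. $\square$

### 3.1. The Construction

Let $b$ be a large constant depending on $\eta$. Choose a prime $q\in[\ell^b,2\ell^b]$, and let $\mathbb F$ be the field of order $Q=q^b$. Put $D=7b$ and $T=2\ell+1$. Identify the additive group of $\mathbb F^7$ with $\mathbb Z_q^D$, and write $\bar c\in\{0,\dots,q-1\}^D$ for the integer representative of $c\in\mathbb F^7$.

For a vector $\sigma$ with entries in $\{0,\dots,\ell\}$, of the same dimension as the $A_i$, and for $r\in\mathbb F$, define the *fingerprint*

$$h_r(\sigma)=\sum_i\sigma(i)\,r^{i-1}.$$

It is additive in $\sigma$. Since $q>\ell$, two distinct vectors have the same fingerprint for at most $\ell$ values of $r$.

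A *check* is an element $c\in\mathbb F^7$. Let $\gamma(u)=(u,u^2,\dots,u^7)$. Every check can be written uniquely as

$$c=\gamma(u)+(0,r_0,r_1,\mu_0,\mu_1),\qquad u,r_0,r_1\in\mathbb F,\quad\mu_0,\mu_1\in\mathbb F^2.$$

We call $r_0,r_1$ its *keys* and $\mu_0,\mu_1$ its *masks*, and we put $H_c(\sigma)=(h_{r_0}(\sigma),h_{r_1}(\sigma))$. For a uniformly random check, $u$, the keys and the masks are independent and uniform.

A *state* is a pair $a=(a_0,a_1)\in\mathbb F^2$. Subscripts of keys, masks and state coordinates are read modulo $2$.

A *register* is a pair $(z,e)$ with $z\in\{0,\dots,(T+1)q-1\}^D$ and $e\in\{0,\dots,TDq^2\}$. Each value of $z\bmod q$ is shared by exactly

$$S=(T+1)^D(TDq^2+1)$$

registers. The digraph is built as follows.

1. There is a source $s_z$ for every $z\in\{0,\dots,q-1\}^D$, and a sink $t_{z,e}$ for every register.

2. A *gate* is a tuple $g=(j,z,e,r,m)$, where $1\le j\le2\ell$ is its layer, $(z,e)$ is a register, $r\in\mathbb F$ and $m\in\mathbb F^2$. It has an entry vertex $g^-$, a selector $g$, and an exit vertex $(g,\theta)$ for each *label* $\theta\in\mathbb F$. Its arcs are $g^-\to g$ and $g\to(g,\theta)$.

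3. For every $0\le j\le2\ell$, register $(z,e)$, check $c$ and state $a$, we add *transition arcs*. Put $z'=z+\bar c$ and $e'=e+\|\bar c\|^2$, where $\|\cdot\|$ is the Euclidean norm. Nothing is added unless $(z',e')$ is a register.
   - For $j\ge1$, the tail is the exit vertex with label $a_j$ of the gate $(j,z,e,r_j,a+\mu_j)$. For $j=0$, the tail is $s_z$, and we require that this source exists, that $e=0$ and that $a=0$.
   - For $j<2\ell$, the head is the entry vertex of the gate $(j+1,z',e',r_{j+1},a'+\mu_{j+1})$. If $j$ is odd, then $a'=a$. If $j=2i-2$, we add an arc for each $a'\in\{a,\ a+H_c(A_i)\}$.
   - For $j=2\ell$, the head is $t_{z',e'}$, and we require $a_0=h_{r_0}(\mathbf 1)$.

4. For every source $s_z$ and check $c$, there is a demand from $s_z$ to $t_{z+T\bar c,\;T\|\bar c\|^2}$. We call it demand $(z,c)$.

There are $2\ell SQ^{10}$ gates, $O(\ell SQ^{11})$ vertices and $O(\ell SQ^{16})$ arcs. Since $\ell\le Q^{1/b^2}$ and $q=Q^{1/b}$, we have $\ell^2S=O_b(Q^{9/b+3/b^2})$. For large $b$, and then large $\ell$, the size bounds of Theorem 3.1 hold, and

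$$18\,\ell^2S\le Q^{\eta}.\tag{3.1}$$

Call $\sigma_0=0,\sigma_1,\dots,\sigma_\ell$ a *run* if $\sigma_i\in\{\sigma_{i-1},\sigma_{i-1}+A_i\}$ for all $i$. Define

$$g_j(z,c,\sigma)=\big(j,\ z+j\bar c,\ j\|\bar c\|^2,\ r_j,\ H_c(\sigma)+\mu_j\big).$$

**LEMMA 3.2.** *The paths that connect demand $(z,c)$ are exactly those obtained as follows. Take a run with $h_{r_0}(\sigma_\ell)=h_{r_0}(\mathbf 1)$. In each layer $j\in\{2i-1,2i\}$, pass through the gate $g_j(z,c,\sigma_i)$ and leave its selector by the label $h_{r_j}(\sigma_i)$.*

*Proof.* Each such run gives a path, by using the check $c$ and the states $H_c(\sigma_i)$.

Conversely, a path connecting the demand has $T$ transition arcs, generated by some checks $c_0,\dots,c_{T-1}$. Its endpoints force $\sum_j\bar c_j=T\bar c$ and $\sum_j\|\bar c_j\|^2=T\|\bar c\|^2$. Therefore

$$\sum_j\|\bar c_j-\bar c\|^2=T\|\bar c\|^2-2\langle T\bar c,\bar c\rangle+T\|\bar c\|^2=0,$$

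and every $c_j$ equals $c$.

The arcs entering and leaving a gate thus use the same mask. Since the gate records the masked state, they also use the same state. This state starts at $0$ and changes only just before a layer $2i-1$, by either $0$ or $H_c(A_i)$. These choices define a run, and the state in layers $2i-1$ and $2i$ is $H_c(\sigma_i)$. The labels and the final condition follow from step 3. $\square$

For a yes instance, fix a run with $\sigma_\ell=\mathbf 1$. At each gate $(j,z,e,r,m)$, keep only the label $h_r(\sigma_{\lceil j/2\rceil})$. By Lemma 3.2, all demands remain connected. This proves the first item of Theorem 3.1.

### 3.2. Analysis of No Instances

Suppose that there is no exact cover, and that a subgraph connects all demands with average selector outdegree less than $Q^{1/3-\eta}$. We derive a contradiction.

The *type* of the gate $(j,z,e,r,m)$ is $\kappa=(z\bmod q,\,r,\,m)\in\mathbb F^{10}$. Each layer has $S$ gates of each type. Let $\mathcal L_j(\kappa)$ be the set of labels kept at one or more gates of type $\kappa$ in layer $j$. By (3.1), for each $j$ and uniformly random $\kappa$,

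$$\mathbb E\,|\mathcal L_j(\kappa)|\le2\ell S\,Q^{1/3-\eta}\le\Lambda:=\frac{Q^{1/3}}{9\ell}.$$

The type $\kappa=(z,r,m)$ *accepts* $\sigma$ in layer $j$ if $h_r(\sigma)\in\mathcal L_j(\kappa)$. Let $p_j(\sigma)$ be the fraction of types that do so. Put

$$\tau=2\sqrt{\Lambda\ell/Q}=\tfrac23Q^{-1/3}.$$

**LEMMA 3.3.** *For every set $\mathcal K$ of vectors with entries in $\{0,\dots,\ell\}$ and every layer $j$,*

$$\sum_{\sigma\in\mathcal K}p_j(\sigma)\le\Lambda+\tau|\mathcal K|/2.$$

*Proof.* Let $N(\kappa)$ be the number of vectors of $\mathcal K$ accepted by $\kappa$. The left side is $\nu=\mathbb E\,N(\kappa)$.

Let $C(\kappa)$ count the ordered pairs of accepted vectors, equal or not, that have the same fingerprint under the key of $\kappa$. The accepted vectors have at most $|\mathcal L_j(\kappa)|$ different fingerprints, so $N(\kappa)^2\le|\mathcal L_j(\kappa)|\,C(\kappa)$. Also $\mathbb E\,C(\kappa)\le\nu+|\mathcal K|^2\ell/Q$. By the Cauchy–Schwarz inequality,

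$$\nu^2\le\Lambda\big(\nu+|\mathcal K|^2\ell/Q\big).$$

This implies $\nu\le\Lambda+|\mathcal K|\sqrt{\Lambda\ell/Q}$. $\square$

Say that $\sigma$ *passes step $i$* of demand $(z,c)$ if, for both $j=2i-1$ and $j=2i$, the type of $g_j(z,c,\sigma)$ accepts $\sigma$ in layer $j$.

To show that these two tests are nearly independent we use Weil's bound [19, Theorem 5.38]. It states that if $\psi$ is a nontrivial additive character of $\mathbb F$, and $P\in\mathbb F[u]$ has degree $k\ge1$ not divisible by $q$, then $|\sum_u\psi(P(u))|\le(k-1)\sqrt Q$.

**LEMMA 3.4.** *Fix $i$ and $\sigma$, and let $p=p_{2i-1}(\sigma)$ and $p'=p_{2i}(\sigma)$. For a uniformly random demand $(z,c)$,*

$$\Pr[\sigma\text{ passes step }i]\le pp'+\frac6{\sqrt Q}\sqrt{pp'}.$$

*Proof.* Let $\zeta=(z\bmod q)+(2i-1)c\in\mathbb F^7$. It is uniform and independent of $c$. The two types are

$$(\zeta,\ r_1,\ H_c(\sigma)+\mu_1)\qquad\text{and}\qquad(\zeta+c,\ r_0,\ H_c(\sigma)+\mu_0).$$

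Condition on the keys and masks. This fixes $H_c(\sigma)$, and $c=\gamma(u)+v$ with $v$ fixed and $u$ uniform. Acceptance in the two layers is now described by functions $f,f':\mathbb F^7\to\{0,1\}$ of the first component of the type. Let $\bar f$ and $\bar f'$ be their means. Expanding in the additive characters $\chi$ of $\mathbb F^7$ gives

$$\mathbb E_{\zeta,u}\,f(\zeta)f'(\zeta+v+\gamma(u))=\sum_\chi\overline{\widehat f(\chi)}\,\widehat{f'}(\chi)\,\chi(v)\,\mathbb E_u\chi(\gamma(u)).$$

For nontrivial $\chi$, we have $\chi(\gamma(u))=\psi(P(u))$ for a nonconstant polynomial $P$ of degree at most $7<q$. So the last factor has absolute value at most $6/\sqrt Q$. By the Cauchy–Schwarz inequality and Parseval's identity, the sum is at most

$$\bar f\bar f'+\frac6{\sqrt Q}\sqrt{\bar f\bar f'}.$$

Now average over the keys and masks. For any fixed keys, the two masked states are independent and uniform. Hence $(r_1,H_c(\sigma)+\mu_1)$ and $(r_0,H_c(\sigma)+\mu_0)$ are independent and uniform in $\mathbb F^3$. The first determines $\bar f$ and the second determines $\bar f'$, so $\mathbb E\,\bar f\bar f'=pp'$. The concavity of the square root gives the claim. $\square$

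*Proof of Theorem 3.1, concluded.* Define sets of *candidate* and *popular* partial sums by $\mathcal P_0=\{0\}$ and

$$\mathcal C_i=\mathcal P_{i-1}+\{0,A_i\},\qquad\mathcal P_i=\{\sigma\in\mathcal C_i:\ p_{2i-1}(\sigma)\ge\tau\}.$$

These sets depend on the subgraph but not on the demand. Lemma 3.3 gives $\tau|\mathcal P_i|\le\Lambda+\tau|\mathcal P_i|/2$, so $|\mathcal P_i|\le2\Lambda/\tau$. This bound also holds for $i=0$. Therefore $|\mathcal C_i|\le4\Lambda/\tau$, and a second application of the lemma gives

$$\sum_{\sigma\in\mathcal C_i}p_j(\sigma)\le3\Lambda\qquad\text{for }j\in\{2i-1,2i\}.\tag{3.2}$$

Choose a demand uniformly at random, and consider two bad events.

(1) *For some $i$, a vector of $\mathcal C_i\setminus\mathcal P_i$ passes step $i$.* Every such vector has $p_{2i-1}(\sigma)<\tau$. By Lemma 3.4, inequality (3.2) and the Cauchy–Schwarz inequality, this event has probability at most

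$$\ell\cdot3\Lambda\Big(\tau+\frac6{\sqrt Q}\Big)=\frac29+2Q^{-1/6}.$$

(2) *Some $\sigma\in\mathcal P_\ell$ has $h_{r_0}(\sigma)=h_{r_0}(\mathbf 1)$.* There is no exact cover, so $\mathbf 1\notin\mathcal P_\ell$. This event therefore has probability at most

$$\frac{2\Lambda}{\tau}\cdot\frac\ell Q=\frac\tau2.$$

For large $Q$ the two probabilities sum to less than $1$. Fix a demand for which neither event occurs. The subgraph connects it, so by Lemma 3.2 there is a run in which every $\sigma_i$ passes step $i$ and $h_{r_0}(\sigma_\ell)=h_{r_0}(\mathbf 1)$.

If $\sigma_{i-1}\in\mathcal P_{i-1}$, then $\sigma_i\in\mathcal C_i$, and since (1) does not occur, $\sigma_i\in\mathcal P_i$. By induction, $\sigma_\ell\in\mathcal P_\ell$. But then (2) occurs, a contradiction. $\square$

## 4. Concluding Remarks

Unless NP has randomized polynomial time algorithms, the best exponent in an approximation ratio for LDSF lies between $1/33$ and $2/3$. We have not determined it. In the algorithm, the factor $K^2$ arises because both trees of a hub are cut into blocks. It is natural to ask whether the ratio $\tilde O(\sqrt n)$ for outdegrees also holds for total degrees.

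Theorem 1.3 concerns general pairwise requirements. The hardness in [18, Theorem 4.1] covers the special case of subset $k$-connectivity, for which we have not proved a polynomial bound. Our reduction also needs many sources and many sinks, so it says nothing about DIRECTED STEINER TREE.

## References

[1] N. Alon, O. Goldreich, J. Håstad and R. Peralta, Simple constructions of almost $k$-wise independent random variables, *Random Structures Algorithms* 3 (1992).

[2] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin and O. Waarts, On-line routing of virtual circuits with applications to load balancing and machine scheduling, *J. ACM* 44 (1997).

[3] L. Barto and M. Kozik, Combinatorial gap theorem and reductions between promise CSPs, *SODA* 2022.

[4] F. A. Behrend, On sets of integers which contain no three terms in arithmetical progression, *Proc. Nat. Acad. Sci. USA* 32 (1946).

[5] P. Berman, A. Bhattacharyya, K. Makarychev, S. Raskhodnikova and G. Yaroslavtsev, Approximation algorithms for spanner problems and directed Steiner forest, *Inform. and Comput.* 222 (2013).

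[6] C. Chekuri, G. Even, A. Gupta and D. Segev, Set connectivity problems in undirected graphs and the directed Steiner network problem, *ACM Trans. Algorithms* 7 (2011).

[7] E. Chlamtáč and M. Dinitz, Lowest-degree $k$-spanner: approximation and hardness, *Theory Comput.* 12 (2016).

[8] J. Chuzhoy, V. Guruswami, S. Khanna and K. Talwar, Hardness of routing with congestion in directed graphs, *STOC* 2007.

[9] M. Dinitz and R. Krauthgamer, Directed spanners via flow-based linear programs, *STOC* 2011.

[10] Y. Dodis and S. Khanna, Designing networks with bounded pairwise distance, *STOC* 1999.

[11] M. Feldman, G. Kortsarz and Z. Nutov, Improved approximation algorithms for directed Steiner forest, *J. Comput. System Sci.* 78 (2012).

[12] X. Guo, G. Kortsarz, B. Laekhanukit, S. Li, D. Vaz and J. Xian, On approximating degree-bounded network design problems, arXiv:1907.11404.

[13] V. Guruswami, *List Decoding of Error-Correcting Codes*, LNCS 3282, Springer, 2004.

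[14] W. Hesse, Directed graphs requiring large numbers of shortcuts, *SODA* 2003.

[15] R. M. Karp, Reducibility among combinatorial problems, in *Complexity of Computer Computations*, Plenum, 1972.

[16] G. Kortsarz, R. Krauthgamer and J. R. Lee, Hardness of approximation for vertex-connectivity network design problems, *SIAM J. Comput.* 33 (2004).

[17] Y. Lando and Z. Nutov, Inapproximability of survivable networks, *Theoret. Comput. Sci.* 410 (2009).

[18] L. C. Lau, J. Naor, M. R. Salavatipour and M. Singh, Survivable network design with degree or order constraints, *SIAM J. Comput.* 39 (2009).

[19] R. Lidl and H. Niederreiter, *Finite Fields*, 2nd ed., Cambridge University Press, 1997.

[20] P. Manurangsi, A note on degree vs gap of Min-Rep Label Cover and improved inapproximability for connectivity problems, arXiv:1807.00936.

[21] D. Moshkovitz, The projection games conjecture and the NP-hardness of $\ln n$-approximating Set-Cover, *Theory Comput.* 11 (2015).
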